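\documentclass{article}
\usepackage{amsmath, amsfonts, amsthm}
\usepackage{times}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title{On the Accuracy of Learning Threshold Functions from Label Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Fish and Reyzin's model of learning from label proportions (LLP), a learner sees one unlabeled sample and the fraction of it that is positive. It must return a hypothesis from the target's class whose proportion of positives is within $\epsilon$ of the target's. Fish and Reyzin learn half-spaces under the uniform distribution. We determine how far this extends to arbitrary distributions and to higher degrees.

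Half-spaces have a sharp accuracy threshold, which is $1/4$ over $\mathbb{R}^n$ and $1/8$ over the boolean cube. Above it, polynomial time and a constant number of examples suffice. Below it, learning is NP-hard and needs $\Omega(n)$ examples. For polynomial threshold functions of any fixed degree $d\ge2$, the threshold disappears: they are learnable in time $\exp(\tilde O(\epsilon^{-d/\lfloor d/2\rfloor}))\poly(n)$. We prove that the exponent $d/\lfloor d/2\rfloor$ is optimal for every $d\ge 2$ under the randomized Satisfiability Hypothesis. In particular, degree three is strictly harder than both degree two and degree four.
\end{abstract}

\section{Introduction}

A poll reports what fraction of its respondents support a candidate, but not which ones. Fish and Reyzin~\cite{FR} formalized the task of fitting a model to such data. The learner receives unlabeled examples and their proportion of positive labels, and must find a function in a given class that predicts the proportion in the population to within $\epsilon$.

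They showed that this can be hard even for classes that are easy to PAC learn. Monotone disjunctions are NP-hard to learn when $\epsilon$ is inversely polynomial, and parities are hard under an assumption about noisy parity. On the positive side, they learn half-spaces under the uniform distribution on the cube, by moving a random hyperplane until it cuts off the right number of examples. This leaves open what accuracy is achievable for threshold functions under an arbitrary distribution, and at what cost.

Later work has concentrated on models with many bags of examples, each with its own proportion. Saket~\cite{S21,S22} and Guruswami and Saket~\cite{GS} study how many small bags can be matched exactly. Brahmbhatt et al.~\cite{BSR} learn half-spaces from Gaussian bags, and Li et al.~\cite{LCJM} and Busa-Fekete et al.~\cite{BF} bound the sample size needed to predict individual labels. The hardness results in this line impose a separate constraint with each bag, so they do not apply when only one number has to be matched. As far as we know, no sharp accuracy threshold or optimal approximation scheme was previously known for one bag.

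We give the following results. After setting up the model in Section~\ref{sec:model}, we show in Section~\ref{sec:half} that the threshold for efficiently learning half-spaces is $\epsilon=1/4$ over $\mathbb{R}^n$ and $\epsilon=1/8$ over the cube. The same constants mark, unconditionally, the point where the sample complexity jumps from constant to linear in $n$.

In Section~\ref{sec:ptf}, we turn to polynomial threshold functions of degree $d\ge2$. These larger classes can be learned in polynomial time to every constant accuracy. The logarithm of the optimal dependence on $\epsilon$ is $(1/\epsilon)^{d/\lfloor d/2\rfloor}$, up to an arbitrarily small change in the exponent. This exponent oscillates with the degree:
\[
\begin{array}{c|cccccc}
d & 2&3&4&5&6&7\\ \hline
d/\lfloor d/2\rfloor & 2&3&2&5/2&2&7/3
\end{array}
\]
The lower bound, which holds over the boolean cube, is our main construction. Finally, in Section~\ref{sec:disj}, we show that the hardness of monotone disjunctions in~\cite{FR} does not extend to constant accuracy. They are learnable in time $n^{O(1/\epsilon)}$, and the power of $1/\epsilon$ is optimal under the same hypothesis.

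We use three ideas from~\cite{FR}: separating heavy points from light ones, changing one label at a time, and running a learner on every possible proportion. Other borrowed tools are credited where they appear.

\section{Model and basic lemmas}\label{sec:model}

The domain $X$ is either $\mathbb{R}^n$ or the cube, which we write as $\{\pm1\}^n$. Examples in $\mathbb{R}^n$ have rational coordinates, and running times suppress a polynomial in their bit length. For a real function $f$, let $[f]$ be the classifier that labels $x$ positive if and only if $f(x)\ge0$. A \emph{degree-$d$ threshold function} is $[f]$ for a polynomial $f$ of degree at most $d$. Half-spaces are the case $d=1$. The degree is always fixed, and hidden constants may depend on it.

For a distribution $\mu$ and a classifier $h$, let $\mu(h)$ be the mass that $h$ labels positive. For the unknown distribution $D$, we write $p_h=D(h)$. The fraction of the sample that the target $c$ labels positive is $\hat p_c$.

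\begin{definition}[after Fish and Reyzin~\cite{FR}]
An algorithm {\bf LLP learns $H$ with accuracy $\epsilon$} and failure probability $\delta$ from $m$ examples if, for every $c\in H$ and every $D$, given $m$ unlabeled i.i.d.\ examples from $D$ and $\hat p_c$, it returns $h\in H$ with $\mathbb{P}[|p_h-p_c|\le\epsilon]\ge1-\delta$.
\end{definition}

Our algorithms work for every $\delta$ and for all sample sizes above the stated bounds. Our lower bounds hold already for $\delta=1/3$. We assume throughout that $\epsilon\le1/2$.

The computational lower bounds use the following form of the reduction in~\cite{FR}.

\begin{lemma}\label{lem:window}
Suppose a reduction maps each instance of a promise problem to an explicit finitely supported distribution $D$, an interval $J$, and a number $\epsilon$, such that
\begin{itemize}
\item for a yes instance, some $c\in H$ has $[p_c-\epsilon,p_c+\epsilon]\subseteq J$, and
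\item for a no instance, no $h\in H$ has $p_h\in J$.
\end{itemize}
If $H$ can be learned with accuracy $\epsilon$ in time $t$, then the problem has a randomized algorithm with one-sided error whose running time is polynomial in $t$ and in the time of the reduction.
\end{lemma}
\begin{proof}
Draw the learner's $m\le t$ examples from $D$. Run it for $t$ steps with each of the proportions $0,1/m,\ldots,1$, and accept if some run outputs an $h\in H$ with $p_h\in J$. A no instance is never accepted. For a yes instance, one run receives the true value $\hat p_c$, and it leads to acceptance with probability at least $2/3$.
\end{proof}

For the algorithms, we first generalize the moving hyperplane of~\cite{FR}. In the next two lemmas, $\mu$ is a finitely supported distribution, and $F$ is a linear space of real functions that contains the constants and separates the points of the support. A point is \emph{$\tau$-heavy} if its mass under $\mu$ exceeds $\tau$.

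\begin{lemma}\label{lem:sweep}
Let $f_0,f_1\in F$, and suppose $[f_0]$ and $[f_1]$ agree on all $\tau$-heavy points. Then every number between $\mu([f_0])$ and $\mu([f_1])$ is within $\tau/2$ of $\mu([f])$ for some $f\in F$.
\end{lemma}
\begin{proof}
By adding a small positive constant, we may assume that neither function vanishes on the support. Move along the segment from $f_0$ to $f_1$. A point on which they agree keeps its label. Any other point $x$ changes label once, at time $1/(1-f_1(x)/f_0(x))$.

For distinct support points $x,y$, the linear functional $g\mapsto g(x)/f_0(x)-g(y)/f_0(y)$ is nonzero on $F$, because $F$ contains a function that vanishes at $x$ and not at $y$. So a small perturbation of $f_1$ makes all of these times distinct without changing its labels. The proportion then moves in steps of size at most $\tau$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $c$ be a classifier, and let $Z$ be a subset of the support that contains all $\tau$-heavy points. Suppose that some $f\in F$ has $[f]=c$ on $Z$, and that $Z$ is the set of zeros in the support of some $g\in F$. Then some $f'\in F$ satisfies
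\[|\mu([f'])-\mu(c)|\le\tfrac12\max\{\tau,\,1-\mu(Z)\}.\]
If $g\ge0$, the bound improves to $\tau/2$.
\end{lemma}
\begin{proof}
Let $f_\pm=f\pm Rg$ for a large number $R$. Both classifiers agree with $c$ on $Z$, and they give opposite labels to every other support point. If $g\ge0$, then $\mu([f_-])\le\mu(c)\le\mu([f_+])$, and Lemma~\ref{lem:sweep} applies.

In general, let $z$ be the positive mass of $c$ in $Z$, and let $\rho=1-\mu(Z)$. All three proportions lie in $[z,z+\rho]$, and those of $[f_+]$ and $[f_-]$ are symmetric about its midpoint. So either $\mu(c)$ is within $\rho/2$ of one of them, or it lies between them and Lemma~\ref{lem:sweep} applies.
\end{proof}

These lemmas will show that a good hypothesis exists in a small space determined by the heavy points. We can then search that space.

\begin{lemma}\label{lem:learn}
Let $0<\gamma\le\tau\le1/2$ and $V\ge1$. Suppose that from any $T\subseteq X$ with $|T|\le2/\tau$, we can compute in polynomial time a set $G_T$ of at most $V$ polynomials of degree at most $d$, with the following property.
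\begin{quote}
Let $\mu$ be finitely supported with all of its $\tau$-heavy points in $T$, let $L$ be a linear function that is injective on its support, and let $F$ be the span of $G_T\cup\{1,L\}$. Then for each degree-$d$ threshold function $c$, some $f\in F$ has $|\mu([f])-\mu(c)|\le\theta$.
\end{quote}
Then degree-$d$ threshold functions are LLP learnable with accuracy $\theta+\gamma$ from $O((V+\log(1/\delta))/\gamma^2)$ examples in time $(1/\gamma)^{O(V)}\poly(n,1/\delta)$.
\end{lemma}
\begin{proof}
Take two disjoint subsamples of size $m=\lceil C(V+\ln(1/\delta))/\gamma^2\rceil$, for a large constant $C$. Let $T$ be the set of points with frequency at least $\tau/2$ in the first, and let $\mu$ be the empirical distribution of the second. Choose the coefficients of $L$ independently and uniformly from $\{1,\ldots,\lceil m^2/\delta\rceil\}$. Output a classifier $[f]$, with $f\in F$, that minimizes $|\mu([f])-\hat p_c|$.

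By a union bound over pairs, $L$ is injective on the second subsample except with probability $\delta/2$. The space $F$ is independent of that subsample, and its classifiers have VC dimension at most $V+2$. By uniform convergence~\cite{SB}, the following also hold except with probability $\delta/2$:
\begin{itemize}
\item In both subsamples, the frequency of every point is within $\tau/4$ of its mass under $D$. Hence $T$ contains all $\tau$-heavy points of $\mu$.
\item Both $\hat p_c$ and $\mu(c)$ are within $\gamma/4$ of $p_c$, and $|\mu([f])-p_{[f]}|\le\gamma/4$ for all $f\in F$.
\end{itemize}
The minimum is then at most $\theta+\gamma/2$, and the output has error at most $\theta+\gamma$.

To find it, list the labelings of the second subsample realized by $F$, adding one point at a time and testing each extension by linear programming. By Sauer's lemma, the list never has more than $(3m/(V+2))^{V+2}\le(1/\gamma)^{O(V)}/\delta$ entries.
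\end{proof}

\section{Learning half-spaces}\label{sec:half}

Define $\theta_X=1/4$ for $X=\mathbb{R}^n$ and $\theta_X=1/8$ for $X=\{\pm1\}^n$. We begin by showing that any accuracy above $\theta_X$ is achievable. The cube has the smaller constant because each of its points can be separated from all the others.

\begin{theorem}\label{thm:half-upper}
For $0<\gamma\le1/4$, half-spaces over $X$ are LLP learnable with accuracy $\theta_X+\gamma$ from $O(\log(2/\delta)/\gamma^2)$ examples in time $\poly(n,1/\gamma,1/\delta)$.
\end{theorem}
\begin{proof}
We verify the condition of Lemma~\ref{lem:learn} with $\tau=2\theta_X$ and $V=O(1)$. Let $A$ be the set of $\tau$-heavy points of $\mu$, and let $p=\mu(c)$. If $A$ is empty, apply Lemma~\ref{lem:sweep} to the constants $-1$ and $1$. So assume that $A$ is nonempty.

Over $\mathbb{R}^n$, take $G_T=\emptyset$. Since $\tau=1/2$, the set $A$ is a single point $v$. Lemma~\ref{lem:split}, with $Z=\{v\}$, a constant $f$, and $g=L-L(v)$, gives error at most $1/4$.

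Over the cube, we have $|A|\le3$ and $|T|\le8$. For each nonempty $S\subseteq T$, compute an affine function $L_S$ with integer coefficients whose zeros on the cube are exactly the vertices in the affine hull $\aff(S)$. For example, take an integer basis $\ell_1,\ell_2,\ldots$ of the affine functions vanishing on $S$, and let $L_S=\sum_iR^i\ell_i$, where the integer $R$ exceeds twice every $|\ell_i|$ on the cube. Let $G_T$ consist of these functions and the functions $x\mapsto v\cdot x$ for $v\in T$.

If $A=\{v\}$, use Lemma~\ref{lem:split} with a constant $f$ and the nonnegative function $g=n-v\cdot x$.

If $|A|=3$, less than $1/4$ of the mass is outside $A$. Projecting the weight vector of $c$ onto the linear span of $A$ gives an $f\in F$ with $[f]=c$ on $\aff(A)$. Use Lemma~\ref{lem:split} with $g=L_A$.

It remains to consider $A=\{u,v\}$, where $\mu(u)\le\mu(v)$. Let $\rho=1-\mu(u)-\mu(v)$. The classifier $[u\cdot x-n]$ is positive only at $u$, and $[n-1-v\cdot x]$ is negative only at $v$. They agree on $A$, so Lemma~\ref{lem:sweep} handles every $p\in[\mu(u),1-\mu(v)]$. Likewise it handles every $p\in[\mu(v),1-\mu(u)]$. This covers the case $c(u)\ne c(v)$.

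The labelings of the support realized by $F$ are closed under complement, so we may now assume that $c(u)=c(v)=0$. Then $p\le\rho\le1-\mu(v)$, and so we are done unless $p<\mu(u)$. A line contains at most two vertices of the cube. Hence one of the classifiers $[\pm L_A-1/2]$, both of which are negative on $A$, has proportion $s\ge\rho/2$. If $p\le s$, apply Lemma~\ref{lem:sweep} to this classifier and the constant $-1$. Otherwise $p$ lies between the achievable proportions $s$ and $\mu(u)\le(1-\rho)/2$. Its distance to the nearer one is at most
\[\min\left\{p-s,\frac{\mu(u)-s}{2}\right\}\le\min\left\{\frac\rho2,\frac{1-2\rho}4\right\}\le\frac18.\qedhere\]
\end{proof}

\subsection{Hardness of learning half-spaces}

We now use heavy points to turn matching a proportion into the densest hemisphere problem of Johnson and Preparata~\cite{JP}. Its hardness of approximation comes from the following theorem. Feldman et al.~\cite{FGKP} independently proved a version for real examples.

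\begin{theorem}[Guruswami and Raghavendra~\cite{GR}]\label{thm:GR}
For every constant $\eta>0$, given labeled examples in $\{\pm1\}^n$, it is NP-hard to distinguish whether some half-space is correct on at least a $1-\eta$ fraction of them or every half-space is correct on at most a $1/2+\eta$ fraction.
\end{theorem}

\begin{theorem}\label{thm:half-lower}
Fix $\epsilon<\theta_X$. Half-spaces over $X$ cannot be LLP learned with accuracy $\epsilon$ in polynomial time unless $\textup{NP}=\textup{RP}$. Moreover, every learner with accuracy $\epsilon$, efficient or not, needs $\Omega(n)$ examples.
\end{theorem}
\begin{proof}
Fix a rational $\eta$ with $0<\eta<\theta_X-\epsilon$. Given a distribution $\nu$ on the cube and a vertex $u$, define $D$ and $J$ as follows.
\begin{itemize}
\item Over $\mathbb{R}^n$, put mass $1/2$ on the origin and distribute $1/2$ according to $\nu$. Let $J=(1/4+\eta/2,\ 3/4-\eta/2)$.
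\item Over the cube, put mass $3/8$ on each of $u$ and $-u$, and distribute $1/4$ according to $\nu$. Let $J=(1/8+\eta/4,\ 3/8)$.
\end{itemize}

Call a vector $w$ \emph{planted} if $w\cdot u=0$ and $\nu(w\cdot z>0)\ge1-\eta$. For a planted $w$ and a small $b>0$, the target $c=[w\cdot x-b]$ is negative at $0$ and at $\pm u$. So $p_c\in[2\theta_X(1-\eta),2\theta_X]$, and $[p_c-\epsilon,p_c+\epsilon]\subseteq J$.

Call $w$ \emph{balanced} if $\nu(w\cdot z>0)$ and $\nu(w\cdot z<0)$ are both at most $1/2+\eta$. We claim that if $w$ is balanced, then $h=[w\cdot x-b]$ has $p_h\notin J$ for every $b$. Over $\mathbb{R}^n$, if $b>0$ then $p_h\le1/4+\eta/2$, and if $b\le0$ then $1-p_h\le1/4+\eta/2$. Over the cube, if $h$ is positive at $u$ or $-u$, then $p_h\ge3/8$. Otherwise $b>0$, and so $p_h\le1/8+\eta/4$.

For the computational bound, take an instance from Theorem~\ref{thm:GR} with labels $y\in\{\pm1\}$. Let $\nu$ be the distribution of $(yx,y,yx,y)$ for a random example $(x,y)$. Let $u$ be $1$ on the first half of the coordinates and $-1$ on the second half. In a yes instance, shift the good half-space so that no example is on its boundary. Writing its coefficient vector twice gives a planted vector. In a no instance every vector is balanced, since $w$ and $-w$ each define a half-space that is correct wherever their inner product with $(yx,y,yx,y)$ is positive. Now apply Lemma~\ref{lem:window}.

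For the sample bound, we may assume that $n$ is a power of two, by fixing at most half of the coordinates. Let $u,v_1,\ldots,v_{n-1}$ be the rows of a Hadamard matrix. Choose uniformly random signs $\sigma_i$, and let $\nu$ be uniform on the points $\sigma_iv_i$. The vector $\sum_i\sigma_iv_i$ is planted, and we use the corresponding target.

Suppose the learner uses $m\le\eta(n-1)/2$ examples. Condition on the unlabeled sample and the learner's coins. There are at most $m+1$ possible outputs, one for each value of $\hat p_c$, and the unseen signs are still independent and uniform. For a fixed $w$, each unseen point has $w\cdot\sigma_iv_i>0$ independently with probability at most $1/2$, and the same holds for $-w$. The seen points have mass at most $\eta/2$ under $\nu$. By Hoeffding's inequality, all possible outputs have balanced weight vectors except with probability $2(m+1)e^{-\eta^2(n-1)/2}=o(1)$. So for some choice of signs, the learner fails with probability $1-o(1)$.
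\end{proof}

The same reduction shows that over $\mathbb{R}^n$, the moving hyperplane of~\cite{FR} is optimal for every bound $a\le1/2$ on the mass of a point.

\begin{observation}
Fix a rational $a\in(0,1/2]$, and consider distributions over $\mathbb{R}^n$ in which no point has mass above $a$. Half-spaces can be LLP learned in polynomial time with any constant accuracy above $a/2$, and with no constant accuracy below $a/2$ unless $\textup{NP}=\textup{RP}$.
\end{observation}
\begin{proof}
Run the algorithm of Lemma~\ref{lem:learn} with $G_T=\emptyset$. With high probability, $\mu$ has no $(a+\gamma)$-heavy point, so Lemma~\ref{lem:sweep} applied to the constants $\pm1$ gives $\theta=(a+\gamma)/2$.

For hardness, add one coordinate to the reduction above. Put mass $a$ on the origin, distribute $a$ according to $\nu$, and spread $1-2a$ evenly over the points $\pm1,\ldots,\pm\lceil1/a\rceil$ of the new axis. In a yes instance, giving the new coordinate weight $1$ yields a target with $p_c\in[1/2-a\eta,1/2]$. In a no instance, the side of any half-space that misses the origin has mass at most $(1-2a)/2+a(1/2+\eta)$. So every $h$ has $|p_h-1/2|\ge a/2-a\eta$. Take $\eta$ small and apply Lemma~\ref{lem:window}.
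\end{proof}

\section{Learning polynomial threshold functions}\label{sec:ptf}

In this section, $d\ge2$ and $q=\lfloor d/2\rfloor$. The obstacle for half-spaces was that a linear function vanishing on the heavy points may split the other points in half. Its square does not have this problem. With degree $d$ available, we can square any polynomial of degree $q$, and only the common zeros of these polynomials remain to be searched.

\begin{theorem}\label{thm:ptf-upper}
Degree-$d$ threshold functions over $\mathbb{R}^n$ or $\{\pm1\}^n$ are LLP learnable with any accuracy $\epsilon$ from $O((\epsilon^{-d/q}+\log(1/\delta))/\epsilon^2)$ examples in time
\[\exp\left(O\left(\epsilon^{-d/q}\log(1/\epsilon)\right)\right)\poly(n,1/\delta).\]
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:learn} with $\tau=\epsilon$ and $\theta=\gamma=\epsilon/2$. Given $T$, compute a basis of the polynomials of degree at most $q$ that vanish on $T$, and let $g$ be the sum of their squares. Then $g\ge0$ has degree at most $d$. Its zero set $Z\supseteq T$ is the degree-$q$ closure of $T$, in the terminology of Nie and Wang~\cite{NW}. We need a small spanning set for the polynomials of degree at most $d$ on $Z$. What follows is a weak form of Macaulay's bound on Hilbert functions~\cite{Mac}.

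Order the monomials by degree and then lexicographically. Call a monomial of degree at most $q$ \emph{free} if, as a function on $T$, it is not a linear combination of smaller monomials. The free monomials are linearly independent on $T$, so there are at most $|T|$ of them. Call a monomial of degree at most $d$ \emph{reduced} if all of its divisors of degree at most $q$ are free. These can be listed in polynomial time.

If a monomial is not reduced, then one of its divisors of degree at most $q$ equals a combination of smaller monomials on $T$. This identity also holds on $Z$. Substituting it expresses the monomial on $Z$ in terms of smaller ones. By induction, every polynomial of degree at most $d$ agrees on $Z$ with a combination of reduced monomials.

To count these, set $x_0=1$ and let $A$ be the set of tuples $(i_1,\ldots,i_d)\in\{0,\ldots,n\}^d$ for which $x_{i_1}\cdots x_{i_d}$ is reduced. The projection $A_I$ of $A$ onto any set $I$ of $q$ positions has size at most $q!\,|T|$. Shearer's projection inequality~\cite{CGFS} states that
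\[|A|^{\binom{d-1}{q-1}}\le\prod_{|I|=q}|A_I|.\]
Hence $|A|\le(q!\,|T|)^{d/q}=O(\epsilon^{-d/q})$.

Let $G_T$ consist of $g$ and the reduced monomials. The nonnegative case of Lemma~\ref{lem:split} gives error at most $\tau/2=\theta$, as required.
\end{proof}

\subsection{Hardness of learning polynomial threshold functions}

We now show that the exponent $d/q$ is optimal. In view of the recent refutation of the Exponential Time Hypothesis (see~\cite{MIT}), we use the randomized form of the weaker \emph{Satisfiability Hypothesis} (SH) of Stearns and Hunt~\cite{SH}. It states that for no $\gamma>0$ can a bounded-error algorithm decide the satisfiability of 3-CNF formulas with $M$ clauses in time $2^{O(M^{1-\gamma})}$.

We combine it with Dinur's nearly linear PCP, followed by the usual reduction to bounded occurrence.

\begin{theorem}[Dinur~\cite{Din}, with Papadimitriou and Yannakakis~\cite{PY}]\label{thm:pcp}
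There are constants $\kappa\in(0,1)$ and $\Delta$, and a polynomial-time map from 3-CNF formulas with $M_0$ clauses to 3-CNF formulas with $M\le M_0(\log M_0)^{O(1)}$ clauses, in which each variable occurs at most $\Delta$ times. Satisfiable formulas map to satisfiable formulas. Unsatisfiable formulas map to formulas in which every assignment violates at least $\kappa M$ clauses.
\end{theorem}

We call the problem of distinguishing these two kinds of output \textsc{Gap-SAT}. Under SH, it has no randomized algorithm with running time $2^{O(M^{1-\gamma})}$ for any $\gamma>0$.

\begin{theorem}\label{thm:ptf-lower}
Assume SH, and let $0<\beta<d/q$. No algorithm LLP learns degree-$d$ threshold functions over $\{\pm1\}^n$, for all $\epsilon$, in time $\exp(O(\epsilon^{-\beta}))\poly(n)$.
\end{theorem}

The reduction encodes a graph with about $r^d$ vertices in the coefficients of a polynomial. At accuracy $\epsilon$, we can afford only about $1/\epsilon$ points that are heavy enough to have their labels forced. So we must control $r^d$ coefficients with $O(r^q)$ forced labels. This is possible because a monomial that survives averaging over signs involves at most $q$ variables. The same parity effect appears in the size of $d$-wise independent sample spaces~\cite{ABI}.

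We first describe the points. Let $K$ be odd, and let $r+1$ be a power of two. A point consists of signs $y_{ij}$, for $1\le i\le K$ and $1\le j\le d$, together with $2d$ blocks
\[x^j=\sigma_j\mathbf{e}_{w_j}\in\mathbb{R}^{r+1},\qquad\sigma_j\in\{\pm1\},\quad w_j\in\{0,\ldots,r\},\]
where $\mathbf{e}_0,\ldots,\mathbf{e}_r$ is the standard basis. Multiplying each block by a Hadamard matrix maps these points into the cube of dimension $n=dK+2d(r+1)$. This change of variables is linear and invertible, so it preserves degree, and we may work in the coordinates $(y,x)$.

The signs fall into $K+2$ groups of size $d$: the $K$ rows of $y$ and the two halves of $\sigma$. Define the \emph{cell} $C(w,t,s,s')$ to be the set of points with index tuple $w$ for which
\[\sum_{i=1}^K\prod_{j=1}^dy_{ij}=t,\qquad\sigma_1\cdots\sigma_d=s,\qquad\sigma_{d+1}\cdots\sigma_{2d}=s'.\]
Here $t$ is odd with $|t|\le K$. Let $C(w,t)$ be the union of the four cells with these values of $w$ and $t$. For $u\in\{0,\ldots,r\}^d$, write
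\[X_u=x^1_{u_1}\cdots x^d_{u_d},\qquad X'_u=x^{d+1}_{u_1}\cdots x^{2d}_{u_d}.\]
The next lemma is a symmetrization in the style of Minsky and Papert~\cite{MP}.

\begin{lemma}\label{lem:avg}
Let $P$ have degree at most $d$, and let $a_u$ and $a'_u$ be its coefficients of $X_u$ and $X'_u$. There are a number $\lambda$ and a function $\phi$ such that, for every $w=(u,v)$, the average of $P$ on $C(w,t,s,s')$ is
\[\lambda t+\phi(w)+sa_u+s'a'_v.\]
Moreover, $\phi$ is a sum of functions that each depend on at most $q$ entries of $w$.
\end{lemma}
\begin{proof}
For fixed $w$, each monomial is either zero or a product of powers of signs. Condition further on the products of all $K+2$ groups. The groups are then independent, and each is uniform subject to its product. So the monomial has mean zero unless, in every group, either all signs or no signs have odd exponent.

A group with all exponents odd uses the entire degree. The monomial is then $\prod_jy_{ij}$ for some $i$, which has mean $t/K$ by symmetry, or it is $X_u$ or $X'_v$, with value $s$ or $s'$. Otherwise all signs have even exponent. Such a monomial involves at most $q$ blocks, and its value depends only on the entries of $w$ for those blocks.
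\end{proof}

Now let $G$ be a graph whose vertices are distinct tuples in $\{1,\ldots,r\}^d$. The \emph{pins} are the points of $C(w,-1)$ for all $w$ with at most $q$ nonzero entries. The \emph{checks} of a vertex $u$ are the points in the following sets:
\begin{enumerate}
\item[(i)] $C(w,1)$, for each $w$ obtained from a tuple $(u,v)$, where $v$ is $u$ or a neighbor of $u$, by setting at least one entry in each half to zero;
\item[(ii)] $C((u,u),1,-1,1)$;
\item[(iii)] $C((u,v),-K,-1,-1)$, for each neighbor $v$ of $u$.
\end{enumerate}
The \emph{reward set} of $u$ is $R_u=C((u,\mathbf 0),1,1,1)\cup C((u,\mathbf 0),1,1,-1)$.

\begin{lemma}\label{lem:complete}
For every independent set $I$ of $G$, some degree-$d$ threshold function is negative on all pins, positive on all checks, positive on $R_u$ for $u\in I$, and negative on $R_u$ for $u\notin I$.
\end{lemma}
\begin{proof}
Summing over the vertices outside $I$, let
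\[P=\sum_{i=1}^K\prod_{j=1}^dy_{ij}-K\sum_{u\notin I}(X_u+X'_u).\]
If $w$ has a zero in each half, the second sum vanishes. Since $q<d$, this gives $P=-1$ on the pins, and it gives $P=1$ on checks of type (i). On checks of type (ii), $X_u$ and $X'_u$ cancel, so $P=1$. On checks of type (iii), $P=-K+K|\{u,v\}\setminus I|\ge0$. On $R_u$, the value is $1$ if $u\in I$ and $1-K$ otherwise. The latter is negative because we will take $K>1$.
\end{proof}

For the converse, let $B=9^d$, and fix an odd constant $K\ge24\cdot2^d(B+1)/\kappa$.

\begin{lemma}\label{lem:sound}
Let $P$ have degree at most $d$ and be negative on all pins. Call a vertex \emph{good} if $P\ge0$ on all of its checks. Then $G$ has an independent set $I$ such that, for every good $u\notin I$, we have $P\ge0$ on at most a $\kappa/6$ fraction of $R_u$.
\end{lemma}
\begin{proof}
We may assume that there is a good vertex. We use the notation of Lemma~\ref{lem:avg}, noting that the average of $P$ on $C(w,t)$ is $\lambda t+\phi(w)$.

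First we bound $\phi$. Let $u$ be good, let $v$ be $u$ or a neighbor of $u$, and let $w$ be obtained from $(u,v)$ by setting any number of entries to zero. For a set $S$ of positions, let $w^S$ keep the entries in $S$ and set the others to zero. If $|S|\le q$, then $C(w^S,-1)$ consists of pins and $C(w^S,1)$ consists of checks of $u$. Therefore
\[-\lambda+\phi(w^S)<0\le\lambda+\phi(w^S),\]
so $\lambda>0$ and $|\phi(w^S)|\le\lambda$. Since $\phi$ is a sum of functions of at most $q$ entries, M\"obius inversion gives
\[\phi(w)=\sum_{|U|\le q}\ \sum_{S\subseteq U}(-1)^{|U\setminus S|}\phi(w^S).\]
There are at most $3^{2d}=B$ terms, so
\begin{equation}\label{eq:phi}
|\phi(w)|\le B\lambda.
\end{equation}

Next we find the independent set. Let $u$ and $v$ be adjacent good vertices. Averaging over the type (iii) checks of $u$ for this edge, and over the type (ii) checks of $v$, gives
\[a_u+a'_v\le(B-K)\lambda,\qquad a_v-a'_v\le(B+1)\lambda.\]
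Hence $a_u+a_v\le(2B+1-K)\lambda\le-K\lambda/2$. So
\[I=\{u:\ u\text{ is good and }a_u>-K\lambda/4\}\]
is independent.

Finally, we show that for good $u$, the polynomial $P$ is close to $a_u$ on most of $R_u$. Let $z$ be uniform in $R_u$, and draw fresh uniform signs $\xi_1,\ldots,\xi_d$. For $S\subseteq\{1,\ldots,d\}$, obtain $z^S$ from $z$ by replacing block $j$ with $\xi_j\mathbf e_0$ for each $j\in\{1,\ldots,d\}\setminus S$. We claim that for every $z\in R_u$,
\begin{equation}\label{eq:diff}
\sum_{S\subseteq\{1,\ldots,d\}}(-1)^{d-|S|}\,\mathbb{E}_\xi P(z^S)=a_u.
\end{equation}
Indeed, a monomial that omits one of the first $d$ blocks cancels in the alternating sum. The only other monomials are the $X_v$. For $|S|<d$, each of these has mean zero over $\xi$. For $|S|=d$, we have $X_u(z)=1$ and $X_v(z)=0$ for $v\ne u$.

Any $d-1$ of the first $d$ signs $\sigma_j$ of $z$ are independent and uniform. So for $|S|<d$, the point $z^S$ is uniform in $C((u^S,\mathbf 0),1)$, which consists of checks of $u$. Thus $P(z^S)\ge0$, and by \eqref{eq:phi} its mean is at most $(B+1)\lambda$. The remaining term of \eqref{eq:diff} is $P(z)$, so
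\[\mathbb{E}_z|P(z)-a_u|\le2^d(B+1)\lambda.\]
If $u\notin I$, then $a_u\le-K\lambda/4$. Markov's inequality gives $\mathbb{P}[P(z)\ge0]\le2^{d+2}(B+1)/K\le\kappa/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptf-lower}]
Take a \textsc{Gap-SAT} instance with $M$ clauses. Form the usual graph $G$, with a vertex for each occurrence of a literal and edges between occurrences that share a clause or contradict each other. It has $N$ vertices, where $M\le N\le3M$, and bounded degree. Its independence number is $M$ for a yes instance and at most $(1-\kappa)M$ for a no instance.

Choose $r=\Theta(N^{1/d})$ such that $r^d\ge N$ and $r+1$ is a power of two, and name the vertices by distinct tuples. Each cell has constant size. So there are $k=\Theta(r^q)$ pins, and each vertex has $O(1)$ checks. Let $\Gamma$ be the sum over all vertices of their numbers of checks, and let $W=\Gamma+N=\Theta(M)$.

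Each vertex places weight $1$ on each of its checks, and spreads a further weight $1$ evenly over its reward set. Weights placed on the same point are added. Each pin receives weight $2W$. Let $D$ be these weights divided by their total, $(2k+1)W$.

For a yes instance, Lemma~\ref{lem:complete} gives a target with positive weight exactly $\Gamma+M$.

For a no instance, consider any hypothesis. If it is positive on a pin, its positive weight is at least $2W\ge\Gamma+2M$. Otherwise Lemma~\ref{lem:sound} applies. A vertex that is not good loses at least one unit of weight on its checks and gains at most one on its reward set. So the positive weight is at most
\[\Gamma+|I|+\kappa N/6\le\Gamma+M-\kappa M/2.\]
In either case, it differs from $\Gamma+M$ by at least $\kappa M/2$.

Lemma~\ref{lem:window} therefore applies with
\[\epsilon=\frac{\kappa M}{4(2k+1)W}=\Theta(M^{-q/d}),\]
where $J$ is the open interval of radius $2\epsilon$ about $(\Gamma+M)/((2k+1)W)$. The reduction takes polynomial time. A learner as in the statement would thus solve \textsc{Gap-SAT} in time $2^{O(M^{\beta q/d})}$. Since $\beta q/d<1$, this contradicts SH.
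\end{proof}

\section{Learning monotone disjunctions}\label{sec:disj}

We return to the class that Fish and Reyzin proved NP-hard to learn. It too is learnable with every constant accuracy, but here the dependence on $\epsilon$ appears in the exponent of $n$. The algorithm uses partial enumeration, as in Sahni's scheme for knapsack~\cite{Sah}. The lower bound uses the standard technique of grouping clauses (see, e.g.,~\cite{CCK}). By De Morgan's laws, both bounds also hold for monotone conjunctions.

\begin{theorem}\label{thm:disj}
Monotone disjunctions over $\{0,1\}^n$ are LLP learnable with accuracy $\epsilon$ in time $n^{2/\epsilon}\poly(n,1/\epsilon,\log(1/\delta))$. Assuming SH, they are not learnable in time $\exp(O(\epsilon^{-C}))\,n^{O(\epsilon^{-\beta})}$ for any constants $C\ge1$ and $0\le\beta<1$.
\end{theorem}
\begin{proof}
By uniform convergence, it suffices to match $\hat p_c$ to within $\epsilon/2$ on a sample of size $O((n+\log(1/\delta))/\epsilon^2)$. For each set $S$ of at most $2/\epsilon$ variables, find all variables whose addition to $S$ raises the empirical proportion by at most $\epsilon/2$. Add them to $S$ one at a time, and return the best disjunction seen overall.

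To see that this works, build $S$ from the target's variables by repeatedly adding one that raises the proportion by more than $\epsilon/2$. This stops within $2/\epsilon$ steps. For this $S$, the algorithm starts at a proportion of at most $\hat p_c$, moves in steps of at most $\epsilon/2$, and ends with a superset of the target's variables. So it passes within $\epsilon/2$ of $\hat p_c$.

For the lower bound, take a \textsc{Gap-SAT} instance with $M$ clauses, in which $N\le3M$ variables occur. Split the clauses into $k=\lceil M^{1/(2C)}\rceil$ groups of size at most $\lceil M/k\rceil$. Create a coordinate for each pair consisting of a group and an assignment to its variables that satisfies it. Then $n\le k\,2^{3\lceil M/k\rceil}$. For each group, create a point of weight $3N$ that is $1$ exactly on the coordinates of that group. For each literal, create a point of weight $1$ that is $1$ exactly on the coordinates whose assignment makes the literal true. The total weight is $(3k+2)N$.

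In a yes instance, the restrictions of a satisfying assignment give a disjunction of weight $3kN+N$. In a no instance, a disjunction that misses some group has weight at most $3kN-N$. One that meets every group covers at least one literal of each variable. Assign each variable so as to make a covered literal true. Every violated clause must contain a variable with both literals covered, so there are at least $\kappa M/\Delta$ such variables. The weight is therefore at least $3kN+N+\kappa N/(3\Delta)$.

Thus Lemma~\ref{lem:window} applies with $\epsilon=\Theta(1/k)$. The assumed learner would solve \textsc{Gap-SAT} in time $\exp(O(\sqrt M+M/k^{1-\beta}))$, contradicting SH.
\end{proof}

\section{Conclusion}

We determined how accurately threshold functions can be learned from a single label proportion under an arbitrary distribution. For half-spaces, the limit is $1/4$ over $\mathbb{R}^n$ and $1/8$ over the cube. Both improve on the accuracy $1/2$ given by constant hypotheses, so efficient LLP learners cannot in general be boosted unless $\textup{NP}=\textup{RP}$. For every degree $d\ge2$, all constant accuracies are achievable, and under SH the optimal running time is governed by the exponent $d/\lfloor d/2\rfloor$.

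We have not determined the complexity of half-spaces at exactly $\epsilon=\theta_X$. For $d\ge2$, our sample bound is independent of $n$, but we do not know whether its dependence on $\epsilon$ is optimal.

\begin{thebibliography}{99}

\bibitem{ABI} N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{Journal of Algorithms}, 7, 1986.

\bibitem{BSR} A.~Brahmbhatt, R.~Saket, and A.~Raghuveer. PAC learning linear thresholds from label proportions. In \emph{NeurIPS}, 2023.

\bibitem{BF} R.~Busa-Fekete et al. Nearly optimal sample complexity for learning with label proportions. In \emph{ICML}, 2025.

\bibitem{CCK} P.~Chalermsook, M.~Cygan, G.~Kortsarz, B.~Laekhanukit, P.~Manurangsi, D.~Nanongkai, and L.~Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In \emph{FOCS}, 2017.

\bibitem{CGFS} F.~Chung, R.~Graham, P.~Frankl, and J.~Shearer. Some intersection theorems for ordered sets and graphs. \emph{Journal of Combinatorial Theory, Series A}, 43, 1986.

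\bibitem{Din} I.~Dinur. The PCP theorem by gap amplification. \emph{Journal of the ACM}, 54, 2007.

\bibitem{FGKP} V.~Feldman, P.~Gopalan, S.~Khot, and A.~Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. \emph{SIAM Journal on Computing}, 39, 2009.

\bibitem{FR} B.~Fish and L.~Reyzin. On the complexity of learning from label proportions. arXiv:2004.03515, 2020.

\bibitem{GR} V.~Guruswami and P.~Raghavendra. Hardness of learning halfspaces with noise. \emph{SIAM Journal on Computing}, 39, 2009.

\bibitem{GS} V.~Guruswami and R.~Saket. Hardness of learning Boolean functions from label proportions. arXiv:2403.19401, 2024.

\bibitem{JP} D.~Johnson and F.~Preparata. The densest hemisphere problem. \emph{Theoretical Computer Science}, 6, 1978.

\bibitem{LCJM} G.~Li, L.~Chen, A.~Javanmard, and V.~Mirrokni. Optimistic rates for learning from label proportions. In \emph{COLT}, 2024.

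\bibitem{Mac} F.~S. Macaulay. Some properties of enumeration in the theory of modular systems. \emph{Proceedings of the London Mathematical Society}, 26, 1927.

\bibitem{MP} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

\bibitem{MIT} MIT Hardness Group, J.~Brunner, E.~Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

\bibitem{NW} Z.~Nie and A.~Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. arXiv:1402.3018, 2014.

\bibitem{PY} C.~Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{Journal of Computer and System Sciences}, 43, 1991.

\bibitem{Sah} S.~Sahni. Approximate algorithms for the 0/1 knapsack problem. \emph{Journal of the ACM}, 22, 1975.

\bibitem{S21} R.~Saket. Learnability of linear thresholds from label proportions. In \emph{NeurIPS}, 2021.

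\bibitem{S22} R.~Saket. Algorithms and hardness for learning linear thresholds from label proportions. In \emph{NeurIPS}, 2022.

\bibitem{SB} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem{SH} R.~Stearns and H.~Hunt III. Power indices and easier hard problems. \emph{Mathematical Systems Theory}, 23, 1990.

\end{thebibliography}

\end{document}
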